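\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\Prob{\mathrm{Prob}}
\def\la{\langle}
\def\ra{\rangle}
\def\cG{\mathcal{G}}
\def\cY{\mathcal{Y}}
\def\cE{\mathcal{E}}
\def\oT{\overline{\Theta}}
\def\os{\overline{\sigma}}
\def\onu{\overline{\nu}}
\def\ul{\underline{r}}
\def\ol{\overline{r}}
\def\qed{\hfill$\Box$}

\title{Stochastic Mirror Descent with Data Recycling\\ for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multistage Composite Stochastic Mirror Descent algorithm of Bekri, Ilandarideva, Juditsky and Perchet draws new observations at every stage. Its authors observed numerically that one sample can serve for all the stages. We prove that this is so, even when the sample is always read in the same order. A sample whose size is that of one stage, up to logarithmic factors, is enough for each pass to halve the error, and the method goes on to reach the accuracy guaranteed with as many fresh observations. The result holds for all smooth convex losses in the $\ell_1$ setup, and for generalized linear losses in any proximal setup. It needs no upper bound on restricted eigenvalues, and it also applies to finite sums which are shuffled once. The proof replaces martingale arguments by a uniform law of large numbers over trajectories, combined with a bound on the quadratic variation of mirror descent at every time scale.
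\end{abstract}

\section{Introduction}
Consider the recovery of an $s$-sparse vector $x_*\in\bR^n$ in the Generalized Linear Regression (GLR) model
\begin{equation}\label{glr}
\eta_i=\mathfrak r(\phi_i^Tx_*)+\sigma\xi_i,\qquad i=1,\dots,m,
\end{equation}
with i.i.d.\ regressors $\phi_i$, i.i.d.\ centered noises $\xi_i$ and a nondecreasing activation $\mathfrak r$. If $\mathfrak s'=\mathfrak r$, then $x_*$ solves the Stochastic Optimization problem
\begin{equation}\label{so}
g_*=\min_{x\in X}\big[g(x)=\bE\{G(x,\omega)\}\big]
\end{equation}
with $\omega=(\phi,\eta)$ and $G(x,\omega)=\mathfrak s(\phi^Tx)-\eta\,\phi^Tx$.

Bekri, Ilandarideva, Juditsky and Perchet \cite{BIJP} solve (\ref{so}) by restarting Composite Stochastic Mirror Descent (CSMD). Each preliminary stage of their method halves the error and consumes a number of new observations proportional to $s\ln n$. The sample size therefore grows with the number of accurate digits required. In their second experiment they give the \emph{same} observations to every stage, and report that this variant quickly reaches the noise level. They offer no analysis of it. We ask:
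\begin{quote}
\emph{Is a pass of CSMD over a sample which it has already seen as good as a pass over a new sample?}
\end{quote}
The proof in \cite{BIJP} does not extend to this case. From the second stage on, the starting point depends on all the observations, so the stochastic gradients are biased. The iterates might move in such a way that each one fits the next observation while all of them stay far from $x_*$. We show that with high probability this does not happen from any starting point.

\paragraph{Existing approaches and related works.}
Methods which read their data in a fixed order are called incremental. Their analysis, which goes back at least to \cite{NB,BMN}, usually treats a pass as a perturbation of one full gradient step. For convex $\nu$-smooth components this calls for step sizes of order $1/(m\nu)$, also when the data are shuffled once \cite{MKR}. The number of passes needed to halve the error is then proportional to the condition number, whose role in sparse recovery is played by a multiple of $s$. Data-dependent bounds for linear predictors gain a factor of up to $\sqrt m$ \cite{CLD}. Recent work treats shuffled mirror descent \cite{QMZ} and cyclic passes with heavy-tailed gradients \cite{GRS}. Guarantees which hold for every order cannot avoid the condition number (see Section \ref{sec:ex}). For linear systems the effect of the order is studied in \cite{OZ,SY}, and a reshuffled Kaczmarz method with hard thresholding is analyzed in \cite{JN} for designs with restricted isometry.

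Two other lines of work allow larger steps. A first pass in random order behaves like a pass over fresh data \cite{Shamir}, provided the starting point is independent of the order. Stability arguments \cite{HRS} cover several passes, but they use the nonexpansiveness of Euclidean gradient steps, and their bounds deteriorate with the number of passes. The difficulty is a real one: for nonsmooth losses, a second pass of stochastic gradient descent can already overfit \cite{VKL}.

One can also store the sample, check the Restricted Eigenvalue condition for it \cite{RZ}, and draw a new random index at each iteration. This restores the martingale structure, but it is a different algorithm, and it needs random access to the data.

\paragraph{Principal contributions.}
We answer the question in the affirmative, up to logarithmic factors. Proposition \ref{pr:pass} is an analogue of the basic accuracy bound for CSMD which holds \emph{simultaneously for all starting points}. It allows step sizes $1/\nu$ up to logarithmic factors, in place of $1/(m\nu)$. Theorem \ref{th:main} deduces that one pass over a recycled sample halves the error, and that the final accuracy is that of \cite{BIJP} with no additional logarithm. For GLR the step size $(4\nu)^{-1}$ of \cite{BIJP} can be kept unchanged (Proposition \ref{pr:large}). To our knowledge, a constant number of passes per halving was not known for a fixed order under these assumptions, even for Euclidean gradient steps and a nonlinear activation.

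The proof has two parts. First, trajectories with small quadratic variation on all dyadic time scales form a small class: on this class, the loss met along the trajectory is comparable to the expected loss. Second, the quadratic variation of CSMD is at most the step size times the loss met by \emph{delayed} copies of its trajectory. The two bounds close on each other. The tools are classical: Maurey's empirical method \cite{Pisier,SSZ}, covering by mistake bounds \cite{Zhang}, multiscale bounds for nonnegative losses \cite{SST,HR}, Rademacher--Menshov chaining in time, and the use of past iterates as comparison points \cite{SZ}.

We have not optimized the logarithmic factors, and we do not improve the known sample size of the Lasso. For norms other than $\ell_1$, our results cover only generalized linear losses.

\paragraph{Organization and notation.}
Section \ref{sec:gen} contains the general results and Section \ref{sec:glr} their application to GLR. The proofs are in the appendix. Throughout, $E$ is a Euclidean space with a norm $\|\cdot\|$, whose conjugate is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants which may change from line to line, while $c_0,c_1$ are fixed. We write $a\lesssim b$ for $a\le Cb$. In a hypothesis, $a\gtrsim b$ means $a\ge Cb$ with $C$ large enough.

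\section{Multistage Stochastic Mirror Descent with Data Recycling}\label{sec:gen}
\subsection{Problem statement}\label{sec:prob}
Let $X\subset E$ be closed and convex. We assume that $G(\cdot,\omega)$ is convex on $E$ and that
\[
\|\nabla G(x,\omega)-\nabla G(x',\omega)\|_*\le\nu\|x-x'\|\qquad\forall x,x'\in E .
\]
(In \cite{BIJP} this is required on $X$ only; in GLR it holds on $E$.) The expectation in (\ref{so}) is over $\omega\sim P$, and the solution $x_*\in X$ satisfies
\[
\bE\{\nabla G(x_*,\omega)\}=0,\qquad \bE\big\{\exp\big(\|\nabla G(x_*,\omega)\|_*^2/\sigma_*^2\big)\big\}\le e .
\]
The value $\sigma_*=0$ means that $\nabla G(x_*,\omega)=0$ a.s. Put $F_\kappa(x)=\frac12g(x)+\kappa\|x\|$. Sparsity enters only through the Reduced Strong Convexity assumption of \cite{BIJP}.

\paragraph{Assumption [RSC]} For all $\kappa>0$, $\upsilon\ge0$ and $x\in X$,
\[
F_\kappa(x)-F_\kappa(x_*)\le\upsilon\quad\Longrightarrow\quad\|x-x_*\|\le\delta\,[\rho s\kappa+\upsilon/\kappa].
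\]
Increasing $\delta$ and $\rho$ if necessary, we assume that $\delta\ge1$ and $\rho\nu s\ge1$.

\medskip
The sample $\omega_1,\dots,\omega_m$, $m\ge2$, is drawn once, in one of two ways:
\begin{itemize}
\item[(S1)] the $\omega_i$ are independent with law $P$;
\item[(S2)] $P$ is uniform on a given list of $m$ points, and the sample is a uniformly random permutation of this list.
\end{itemize}
We also assume that at least one of the following holds:
\begin{itemize}
\item[(a)] $E=\bR^n$ and $\|\cdot\|=\|\cdot\|_1$, with no further condition on $G$;
\item[(b)] the norm is arbitrary and $G(x,\omega)=\Psi(\la\phi(\omega),x\ra,\omega)$, where $\|\phi(\omega)\|_*\le1$ and $\Psi(\cdot,\omega)$ is convex with $\nu$-Lipschitz derivative.
\end{itemize}

\subsection{Composite Stochastic Mirror Descent on a recycled sample}
\paragraph{Proximal setup.}
Let $\theta$ be continuously differentiable and strongly convex with modulus $1$ on the unit ball of $\|\cdot\|$, with $\theta\ge\theta(0)=0$. Its maximum on this ball is denoted by $\Theta$; note that $\Theta\ge1/2$. Given a center $\bar x\in X$ and a radius $R$, set $X_R(\bar x)=\{z\in X:\|z-\bar x\|\le R\}$ and
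\[
\vartheta(z)=R^2\theta\big((z-\bar x)/R\big),\qquad V(x,z)=\vartheta(z)-\vartheta(x)-\la\nabla\vartheta(x),z-x\ra .
\]
On $X_R(\bar x)$ we have $V(x,z)\ge\frac12\|x-z\|^2$ and $V(\bar x,z)\le\Theta R^2$.

\paragraph{A pass of the algorithm.}
A \emph{pass} with step size $\gamma>0$ and penalty $\kappa\ge0$, started at $x_0\in X_R(\bar x)$, computes for $i=1,\dots,m$
\begin{equation}\label{csmd}
x_i=\argmin_{z\in X_R(\bar x)}\big\{\gamma\la\nabla G(x_{i-1},\omega_i),z\ra+\gamma\kappa\|z\|+V(x_{i-1},z)\big\}.
\end{equation}
Fix a confidence parameter $t\ge1$ and put
\[
L=\lceil\log_2m\rceil+1,\qquad
\oT=\begin{cases}\Theta+L+\ln n&\text{in case (a),}\\ \Theta+L&\text{in case (b),}\end{cases}
\qquad \Lambda=\oT L^3+tL .
\]
With $C$ the constant of Lemma \ref{lem:noise}, put also
\[
\varsigma=C\sigma_*\sqrt{(\Theta+t)/m},\qquad \os=C\sigma_*\sqrt{\oT+t}.
\]
We work with the nonnegative losses
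\[
\ell(x,\omega)=G(x,\omega)-G(x_*,\omega)-\la\nabla G(x_*,\omega),x-x_*\ra,
\]
for which $\bE\{\ell(x,\omega)\}=g(x)-g_*$. Let $\beta,\lambda\in(0,1]$ be such that
\begin{equation}\label{hom}
\ell(x_*+\lambda z,\omega)\le\beta\lambda\,\ell(x_*+z,\omega)\qquad\forall z,\omega .
\end{equation}
By convexity, \emph{(\ref{hom}) always holds with $\beta=\lambda=1$}. Other values are used only in Proposition \ref{pr:large}.

\begin{proposition}\label{pr:pass}
There are absolute constants $c_0,c_1\in(0,1/4]$ with the following property. Fix $R>0$. With probability at least $1-3e^{-t}$, the pass (\ref{csmd}) satisfies
\begin{align}
&\frac1m\sum_{i=1}^m\Big\{c_0\beta\lambda\,[g(x_{i-1})-g_*]+\kappa\big(\|x_i\|-\|x_*\|\big)\Big\}\label{pass}\\
&\quad\le\frac{V(x_0,x_*)-V(x_m,x_*)}{\gamma m}+2(\varsigma+\alpha\kappa)R
+\frac C\alpha\Big[\frac{\beta\lambda\nu\Lambda R^2}{m}+\frac{\gamma L^2\os^2}{\lambda}\Big]\nonumber
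\end{align}
simultaneously for all $\bar x\in X$ with $\|\bar x-x_*\|\le R$, all $x_0\in X_R(\bar x)$, all $\kappa\ge0$ and $\alpha\in(0,1]$, and all $\gamma\le(4\nu)^{-1}$ such that $\beta\gamma\nu\Lambda L\le c_1$.
\end{proposition}
In particular, $\bar x$ and $x_0$ may be arbitrary functions of the sample and of its order.

\subsection{Main contribution: a multistage algorithm with data recycling}
The method is the multistage routine of \cite{BIJP}, run on the periodic sequence $\omega_1,\dots,\omega_m,\omega_1,\dots$ with adjusted parameters. In its description, $c$ is small enough and $C$ is large enough.

\paragraph{Algorithm 1.}
We are given $\widehat x^0\in X$ with $\|\widehat x^0-x_*\|\le R$. Put
\[
R_k=2^{-k}R,\qquad r_*=C\delta^2\rho s\sigma_*\sqrt{(\Theta+t)/m}.
\]
For $k=1,2,\dots$, as long as $R_{k-1}\ge r_*$, carry out the following stage.
\begin{enumerate}
\item Set
\[
\kappa_k=\frac{c_0R_{k-1}}{4\delta\rho s},\qquad
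\gamma_k=c\min\Big\{\frac1{\nu\Lambda L},\ \frac{R_{k-1}^2}{\delta^3\rho sL^2\os^2}\Big\},\qquad
J_k=\Big\lceil\frac{C\delta^2\rho s\Theta}{\gamma_km}\Big\rceil .
\]
\item Run $J_k$ consecutive passes with parameters $\gamma_k,\kappa_k$ on $X_{R_{k-1}}(\widehat x^{k-1})$. The first starts at $\widehat x^{k-1}$, and each of the others at the last point of the preceding pass.
\item Let $\widehat x^k$ be the average of the $J_km$ points at which gradients were evaluated.
\end{enumerate}
In the \emph{preliminary phase} the first term of the minimum is the smaller one. The step size is then constant, and $J_k=\lceil m_0/m\rceil$, where $m_0$ is an absolute constant times $\delta^2\rho\nu s\,\Theta\Lambda L$. In the \emph{asymptotic phase} the step size is divided by $4$ at each stage. Let $\overline K$ be the total number of stages; it is infinite when $\sigma_*=0$.

\begin{theorem}\label{th:main}
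In the situation of Section \ref{sec:prob}, suppose that $m\gtrsim\delta^3\rho\nu s\Lambda$. Then for every integer $k\le\overline K$, with probability at least $1-3ke^{-t}$,
\[
\|\widehat x^j-x_*\|\le2^{-j}R,\qquad j=1,\dots,k .
\]
These $k$ stages use at most $k\lceil m_0/m\rceil+C\delta\oT L^2$ passes. If $m\ge m_0$, every preliminary stage is a single pass. If $\sigma_*>0$, then with probability at least $1-3\overline Ke^{-t}$ the final solution satisfies
\begin{equation}\label{final}
\|\widehat x^{\overline K}-x_*\|\lesssim\delta^2\rho s\sigma_*\sqrt{\frac{\Theta+t}{m}} .
\end{equation}
\end{theorem}

\begin{remark}\rm
With $m$ observations, each used once, \cite[Theorem 2.1]{BIJP} gives the right-hand side of (\ref{final}) plus the term $R\exp\{-cm/[\delta^2\rho\nu s(\Theta+t)]\}$. Recycling removes this term. The initial error now affects the sample size only through the factor $\overline K$ in the probability, that is, through an iterated logarithm. For linear regression even this dependence disappears (Remark \ref{rem:lin}).
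\end{remark}

\begin{remark}\rm
The description of the experiment in \cite{BIJP} does not specify the order in which the data are reused. An independent reshuffling before each pass is covered as well. It does not change the law of the sample, so Proposition \ref{pr:pass} applies to each pass, and the factor $k$ in the probability becomes the number of passes.
\end{remark}

\section{Sparse generalized linear regression with data recycling}\label{sec:glr}
\subsection{Problem setting}
In (\ref{glr}), let $\xi_i$ be independent of $\phi_i$, with $\bE\{\xi_i\}=0$ and $\bE\{e^{\xi_i^2}\}\le e$. Assume that $\|\phi_i\|_\infty\le\onu$, that $\Sigma=\bE\{\phi_i\phi_i^T\}\succeq\kappa_\Sigma I$, and that all difference quotients of $\mathfrak r$ lie in $[\ul,\ol]$, with $\ul,\kappa_\Sigma>0$. This is the setting of \cite[Section 3]{BIJP}. It allows $s$-sparse eigenvalues of $\Sigma$ as large as $s\onu^2$.

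For the $\ell_1$-norm we may take $\nu=\ol\,\onu^2$, $\sigma_*=\sigma\onu$ and $\Theta\lesssim\ln n$. With $z=x-x_*$,
\begin{equation}\label{quad}
\tfrac12\ul(\phi^Tz)^2\le\ell(x,\omega)\le\tfrac12\ol(\phi^Tz)^2 .
\end{equation}
Since $\|x\|_1-\|x_*\|_1\ge\|z\|_1-2\sqrt s\|z\|_2$, the inequality $F_\kappa(x)-F_\kappa(x_*)\le\upsilon$ implies
\[
\kappa\|z\|_1\le\upsilon+2\kappa\sqrt s\|z\|_2-\tfrac14\ul\kappa_\Sigma\|z\|_2^2\le\upsilon+\frac{4s\kappa^2}{\ul\kappa_\Sigma}.
\]
Hence [RSC] holds with $\delta=1$ and $\rho=4/(\ul\kappa_\Sigma)$.

\subsection{Stochastic Mirror Descent algorithm}
Substituting these values in Theorem \ref{th:main} gives the following statement.

\begin{proposition}\label{pr:glr}
Let $\chi=\ol\,\onu^2/(\ul\kappa_\Sigma)$ and $t=2\ln n$, and suppose that $n\ge m\gtrsim\chi s\ln n\,\ln^3m$. For $k\le\overline K$ one has $\|\widehat x^k-x_*\|_1\le2^{-k}R$ with probability at least $1-3kn^{-2}$, after at most
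\[
k\Big\lceil\frac{C\chi s\ln^2n\,\ln^4m}{m}\Big\rceil+C\ln n\,\ln^2m
\]
passes. For $\sigma>0$ and $k=\overline K$ this error is at most $C\frac{\sigma\onu s}{\ul\kappa_\Sigma}\sqrt{\frac{\ln n}{m}}$.
\end{proposition}

The step size of Algorithm 1 is smaller than that of \cite{BIJP} by a factor of order $\Lambda L$. We do not know whether a reduction is needed for general losses. For GLR it is not, if the sample is larger by logarithmic factors and by the ratio $\ol/\ul$.

\begin{proposition}\label{pr:large}
Let $B=(\ol/\ul)\big(\Lambda L/(4c_1)\big)^2$ and $m\gtrsim B\rho\nu s\Theta$. Run the stages of Algorithm 1 with
\[
\gamma_k=(4\nu)^{-1},\qquad J_k=1,\qquad\kappa_k=c_0R_{k-1}/(4B\rho s).
\]
If $R_{k-1}\gtrsim BL\os\sqrt{\rho s/\nu}$, then $\|\widehat x^k-x_*\|_1\le2^{-k}R$ with probability at least $1-3ke^{-t}$.
\end{proposition}
Up to the same kind of factors, this threshold is the level $\sigma_*\sqrt{\rho s/\nu}$ at which the preliminary phase of \cite{BIJP} ends.

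\begin{remark}\label{rem:lin}\rm
In linear regression, $\ell(x_*+z,\omega)$ is homogeneous of degree two in $z$. The conclusion of Lemma \ref{lem:paths} for one value of $W$ then implies it for all values. Thus a single event of probability at least $1-3e^{-t}$ serves for all stages. On this event, if $\sigma=0$, the points $\widehat x^k$ converge linearly to $x_*$ itself.
\end{remark}

\begin{remark}\rm
For Gaussian regressors with $\Sigma_{jj}\le1$, multiply $G$ by the indicator of $\|\phi\|_\infty^2\le2\ln(24n)$. The complementary event has probability at most $1/12$. By the Cauchy--Schwarz inequality it carries at most half of $\bE\{(\phi^Tz)^2\}$, for every $z$. The results therefore apply with $\onu^2=2\ln(24n)$ and with $\kappa_\Sigma/2$ in place of $\kappa_\Sigma$. Group-sparse and low rank GLR fall under case (b) of Theorem \ref{th:main}.
\end{remark}

\subsection{Two examples}\label{sec:ex}
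The examples use the Euclidean setup $\theta(x)=\frac12\|x\|_2^2$, with $\kappa=0$ and $\sigma_*=0$. Suppose that (S2) and (b) hold and that $g(x)-g_*\ge\frac\mu2\|x-x_*\|_2^2$. Take $\gamma=c_1/(\nu\Lambda L)$. By Proposition \ref{pr:pass} and convexity, one averaged pass started at $\bar x$ reduces the error bound from $R$ to $R/2$ as soon as $m\gtrsim(\nu/\mu)(L^5+tL^2)$.

\paragraph{The order has to be random.}
Let $0<\epsilon\le1/2$ and $G(x,\phi)=\frac12\la\phi,x\ra^2$ on $\bR^2$. Half of the regressors are $(1,\epsilon)$ and the others are $(1,-\epsilon)$, so that $\nu/\mu=1+\epsilon^{-2}$. Read them in sorted order, with any $\gamma\le1/\nu$, from a point of the cone $|x^1|\le\epsilon x^2$ (superscripts denote coordinates). During the first half of the pass the gradient iterates have the form $x-\tau(1,\epsilon)$, with
\[
0\le\tau\le(x^1+\epsilon x^2)/(1+\epsilon^2)\le2\epsilon x^2 .
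\]
They stay in the cone, and their second coordinate is at least $(1-2\epsilon^2)x^2$. The second half is symmetric. So all iterates of a pass, and all their averages, keep a fraction $1-4\epsilon^2$ of the second coordinate. Halving the error takes a number of passes of order at least $\nu/\mu$, however large $m$ is.

\paragraph{The term $\nu\Lambda R^2/m$ in (\ref{pass}) is needed, up to the factor $\Lambda$.}
This is a variation on the example of \cite{SY}. On $\bR^{m+1}$ take the losses $\frac12(x^0+x^j)^2$, $j=1,\dots,m$, with $\bar x=x_*=0$ and $\gamma m\ge1$. Given any order, start with $x^0=0$, give the value $1+\gamma(i-1)$ to the coordinate visited at step $i$, and let $R$ be the norm of this point. Every residual met during the pass equals $1$. Hence the first term on the right of (\ref{pass}) is at most $1$. Yet $g(x_i)$ is at least half the variance of the last $m$ coordinates, so $g(x_i)\ge c\gamma^2m^2\ge cR^2/m$ for all $i$.

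\appendix
\section{Proofs}
Write $\ell_i=\ell(\cdot,\omega_i)$ and $\zeta_i=\nabla G(x_*,\omega_i)$. Each $\ell(\cdot,\omega)$ is convex and $\nu$-smooth on $E$, with minimum $0$ at $x_*$. The usual co-coercivity inequalities give
\begin{equation}\label{coco}
\|\nabla\ell(x,\omega)\|_*^2\le2\nu\ell(x,\omega),\qquad
\|\nabla\ell(x,\omega)\|_*^2\le\nu\la\nabla\ell(x,\omega),x-x_*\ra .
\end{equation}

We organize the times $I=\{0,\dots,m-1\}$ into a tree. Given a root $o\in I$, the parent $p(u)$ of $u\ne o$ is the point between $o$ and $u$ such that $|p(u)-o|$ is obtained from $|u-o|$ by setting its lowest nonzero binary digit to zero. Write $v\preceq u$ if $v$ is $u$ or one of its ancestors. Then:
\begin{itemize}
\item[(T1)] for each $u$ there are at most $L$ vertices $v\preceq u$;
\item[(T2)] for each $v$ the set $\{u:v\preceq u\}$ is an interval;
\item[(T3)] each edge is of the form $\{u,u+k\}$, where $k$ is a power of two and $u\equiv o\pmod k$.
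\end{itemize}
A \emph{path} is a sequence $y=(y_u)_{u\in I}$ in $E$. Its increments are $\Delta_o=y_o-x_*$ and $\Delta_u=y_u-y_{p(u)}$ for $u\ne o$, so that $y_u=x_*+\sum_{v\preceq u}\Delta_v$. Let $\cY(W)$ be the set of paths such that $\sum_{v\in I}\|\Delta_v\|^2\le W$ for some root. For a delay $j\in I$, put
\[
S_j(y)=\sum_{u=0}^{m-1-j}\ell_{u+j+1}(y_u),\qquad \cG(y)=\sum_{u=0}^{m-1}[g(y_u)-g_*].
\]

\subsection{Proof of Proposition \ref{pr:pass}}
Let $D=2R$, which bounds the diameter of $X_R(\bar x)$. We work on the event where Lemma \ref{lem:noise} holds and Lemma \ref{lem:paths} holds for $W=D^2,2D^2,\dots,2^{L-1}D^2$. Its probability is at least $1-3e^{-t}$. The rest of the argument is deterministic. Consider any pass as in the statement, and put
\[
y=(x_0,\dots,x_{m-1}),\qquad a_i=\la\nabla\ell_i(x_{i-1}),x_{i-1}-x_*\ra,\qquad A=\sum_{i=1}^ma_i .
\]
By convexity $a_i\ge\ell_i(x_{i-1})\ge0$, so $S_0(y)\le A$.

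\paragraph{1$^o$.}
For a power of two $k<m$, let
\[
Q_k=\frac1k\sum_{u=0}^{m-1-k}\|x_{u+k}-x_u\|^2\le\frac{mD^2}{k}.
\]
A uniformly random root is congruent to a given $u$ modulo $k$ with probability at most $2/k$. By (T3) we can therefore fix a root $o$ such that
\begin{equation}\label{root}
w:=\sum_{v\ne o}\|\Delta_v\|^2\le2\sum_kQ_k .
\end{equation}
Since $D^2+w\le mD^2$, the path $y$ belongs to $\cY(W)$ for one of the above values $W\le2(D^2+w)$. The two inequalities of Lemma \ref{lem:paths} give
\begin{equation}\label{loss}
\cG(y)+\max_jS_j(y)\lesssim A+\nu\Lambda(D^2+w).
\end{equation}
Next, let $j\in I$ and let $U\subset\{0,\dots,m-1-j\}$ be an interval. Expand $x_u-x_o$ into increments. By (T2), Lemma \ref{lem:noise}, the Cauchy--Schwarz inequality and (T1),
\begin{equation}\label{Z}
\Big|\sum_{u\in U}\la\zeta_{u+j+1},x_u-x_o\ra\Big|
\le\os\sum_{v\ne o}\|\Delta_v\|\sqrt{\#\{u:v\preceq u\}}\le Z:=\os\sqrt{mLw}.
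\end{equation}

\paragraph{2$^o$.}
Let $H_i=\nabla\ell_i(x_{i-1})+\zeta_i$ be the gradient used at step $i$. The optimality condition in (\ref{csmd}) and the three-point identity \cite{CT} give, for $z\in X_R(\bar x)$,
\[
\gamma\la H_i,x_i-z\ra+\gamma\kappa(\|x_i\|-\|z\|)\le V(x_{i-1},z)-V(x_i,z)-\tfrac12\|x_i-x_{i-1}\|^2 .
\]
By (\ref{coco}) and Lemma \ref{lem:noise}, $\frac12\|H_i\|_*^2\le\nu a_i+\os^2$. Consequently
\begin{equation}\label{step}
\la H_i,x_{i-1}-z\ra+\kappa(\|x_i\|-\|z\|)\le\frac{V(x_{i-1},z)-V(x_i,z)}\gamma+\gamma\nu a_i+\gamma\os^2 .
\end{equation}
Take $z=x_*$ and sum over $i$. Write $x_{i-1}-x_*=(x_{i-1}-x_o)+(x_o-x_*)$ in the terms containing $\zeta_i$, and use (\ref{Z}), Lemma \ref{lem:noise} and $\gamma\nu\le1/4$. We obtain
\begin{equation}\label{regret}
\tfrac34A+\kappa\sum_{i=1}^m(\|x_i\|-\|x_*\|)\le\frac{V(x_0,x_*)-V(x_m,x_*)}\gamma+\gamma m\os^2+m\varsigma D+Z .
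\end{equation}

\paragraph{3$^o$.}
We now bound $w$. Take $z=x_u$ in (\ref{step}) and sum over $i=u+j+1$, $0\le j<k$. Since $V(x_u,x_u)=0$,
\begin{equation}\label{window}
\frac{\|x_{u+k}-x_u\|^2}{2\gamma}\le\sum_{j=0}^{k-1}\Big[\la H_i,x_u-x_{i-1}\ra+\kappa(\|x_u\|-\|x_i\|)+\gamma\nu a_i+\gamma\os^2\Big]_{i=u+j+1}.
\end{equation}
Fix $j$ and sum the bracket over $u=0,\dots,m-1-k$. There are four contributions.
\begin{itemize}
\item Convexity of $\ell_i$, its nonnegativity and (\ref{hom}) give
\[
\lambda\la\nabla\ell_i(x_{i-1}),x_u-x_*\ra-a_i\le\ell_i\big(x_*+\lambda(x_u-x_*)\big)\le\beta\lambda\ell_i(x_u).
\]
As $a_i\ge0$, it follows that $\la\nabla\ell_i(x_{i-1}),x_u-x_{i-1}\ra\le\beta\ell_i(x_u)+a_i/\lambda$. These terms contribute at most $\beta S_j(y)+A/\lambda$.
\item The terms $\la\zeta_i,x_u-x_o\ra-\la\zeta_i,x_{i-1}-x_o\ra$ contribute at most $2Z$, by (\ref{Z}) with delays $j$ and $0$.
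\item The penalty terms telescope. At most $j+1\le k$ differences remain, so they contribute at most $k\kappa D$.
\item The last two terms contribute at most $A+\gamma m\os^2$.
\end{itemize}
Average over $j$ and use (\ref{loss}). Together with $Q_k\le mD^2/k$, this gives
\[
Q_k\lesssim\gamma\big[A/\lambda+\beta\nu\Lambda(D^2+w)+Z+\gamma m\os^2\big]+\min\{\gamma\kappa Dk,\ mD^2/k\}.
\]
Let $\Pi$ be the sum of these minima over the powers of two $k<m$. Summing geometric series, we get
\begin{equation}\label{Pi}
\Pi\le2\gamma\kappa Dm\qquad\text{and}\qquad\Pi\lesssim D\sqrt{\gamma\kappa Dm}.
\end{equation}
There are at most $L$ values of $k$, so (\ref{root}) yields
\[
w\le C\gamma L\big[A/\lambda+\beta\nu\Lambda(D^2+w)+\os\sqrt{mLw}+\gamma m\os^2\big]+C\Pi .
\]
Choose $c_1$ so small that $C\beta\gamma\nu\Lambda L\le1/4$. Also $C\gamma L\os\sqrt{mLw}\le w/4+C^2\gamma^2L^3m\os^2$. Both terms containing $w$ can thus be moved to the left. With
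\[
\cE=\beta\lambda\nu\Lambda D^2+\gamma L^2m\os^2/\lambda,
\]
we conclude that
\begin{equation}\label{w}
w\lesssim\frac{\gamma L}\lambda(A+\cE)+\Pi .
\end{equation}

\paragraph{4$^o$.}
For every $\tau>0$ we have $Z\le\tau\lambda w/(\gamma L)+\cE/\tau$. Take $\tau=c\alpha$ with $c$ small. By (\ref{w}) and the first bound in (\ref{Pi}),
\begin{equation}\label{Zb}
Z\le\tfrac14A+\tfrac12\alpha\kappa Dm+C\cE/\alpha .
\end{equation}
By (\ref{loss}), (\ref{w}) and $\beta\gamma\nu\Lambda L\le1$,
\[
\beta\lambda\,\cG(y)\lesssim A+\cE+\beta\lambda\nu\Lambda\Pi .
\]
The second bound in (\ref{Pi}) and $\gamma\beta\lambda\nu\Lambda\le1$ show that
\[
\beta\lambda\nu\Lambda\Pi\lesssim\alpha\kappa Dm+\gamma(\beta\lambda\nu\Lambda)^2D^2/\alpha\le\alpha\kappa Dm+\cE/\alpha .
\]
Hence, for a small enough absolute constant $c_0$,
\begin{equation}\label{Gb}
c_0\beta\lambda\,\cG(y)\le\tfrac12A+\tfrac12\alpha\kappa Dm+\cE/\alpha .
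\end{equation}
Add (\ref{regret}), (\ref{Zb}) and (\ref{Gb}). The terms in $A$ and $Z$ cancel, and $\gamma m\os^2\le\cE$. Dividing by $m$ gives (\ref{pass}).\qed

\subsection{Deviation inequalities}
\begin{lemma}\label{lem:noise}
If the constant in the definitions of $\varsigma$ and $\os$ is large enough, then with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_{i=1}^m\zeta_i\Big\|_*\le m\varsigma,\qquad
\Big\|\sum_{i\in U}\zeta_i\Big\|_*\le\os\sqrt{|U|}\quad\text{for all intervals }U\subset\{1,\dots,m\}.
\]
\end{lemma}
\paragraph{Proof.}
Under (S1) we use the known bound
\[
\bE\exp\Big\{\tau\Big\|\sum_{i\in U}\zeta_i\Big\|_*\Big\}\le\exp\big\{C\tau\sigma_*\sqrt{\Theta|U|}+C\tau^2\sigma_*^2|U|\big\},\qquad\tau\ge0;
\]
see the proof of \cite[Lemma A.3]{BIJP} and \cite{JuN}. It also holds under (S2), because the expectation of a convex function of a sum is no larger for sampling without replacement than for sampling with replacement (\cite[Theorem 4]{Hoeffding}; see \cite{GN} for the vector case). So the norm exceeds $C\sigma_*\sqrt{|U|(\Theta+x)}$ with probability at most $e^{-x}$. Take $x=t$ for the whole sample, and $x=t+2\ln m$ for each of the at most $m^2$ intervals.\qed

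\medskip
Put $q(x,\omega)=\sqrt{\ell(x,\omega)/\nu}$. By (\ref{coco}), $\sqrt{q^2+\epsilon_0^2}$ is $2^{-1/2}$-Lipschitz in $x$ for every $\epsilon_0>0$, and hence so is $q$. In case (b), the same argument on the real line gives
\begin{equation}\label{lipb}
|q(x,\omega)-q(x',\omega)|\le|\la\phi(\omega),x-x'\ra| .
\end{equation}
By (T1), $q(y_u,\omega)\le\sqrt{LW}$ for $y\in\cY(W)$.

\begin{lemma}\label{lem:cover}
Let $\Omega_0$ be a set of at most $2m$ values of $\omega$, and let $0<\epsilon\le\sqrt{LW}$. There is a family $\mathcal F$ of functions on $I\times\Omega_0$, with
\[
\ln|\mathcal F|\lesssim\oT L^2W/\epsilon^2,
\]
such that for each $y\in\cY(W)$ some $f\in\mathcal F$ satisfies $|f(u,\omega)-q(y_u,\omega)|\le\epsilon$ on $I\times\Omega_0$.
\end{lemma}
\paragraph{Proof.}
{\bf 1$^o$.} Replace by zero every increment of norm at most $\epsilon/(2L)$. By (T1) this changes each $q(y_u,\omega)$ by at most $\epsilon/2$. We keep the notation $y,\Delta$ for the new path, which remains to be approximated within $\epsilon/2$. Put
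\[
N_v=\lceil2L\|\Delta_v\|/\epsilon\rceil,\qquad b_v=N_v\epsilon/(2L).
\]
Then $\|\Delta_v\|\le b_v\le2\|\Delta_v\|$, and
\[
\sum_vN_v\le\sum_vN_v^2\le H:=16L^2W/\epsilon^2,\qquad H\ge1 .
\]
The root and the integers $N_v$ can be chosen in at most $m(m+1)^H$ ways. The logarithm of this number is $\lesssim HL\le H\oT$. We fix these data, and consider only the vertices with $N_v>0$.

\smallskip\noindent
{\bf 2$^o$. Case (a).} Independently for each $v$, replace $\Delta_v$ by the average of $25N_v^2$ i.i.d.\ vectors with values in $\{\pm b_ve_1,\dots,\pm b_ve_n\}$ and mean $\Delta_v$. The resulting random path $\widetilde y$ takes at most $(2n)^{25H}$ values, from a set determined by the fixed data. It suffices to show that one of them is a good approximation.

Fix $u$ and $\omega$, and let $\epsilon_0=\epsilon/(5\sqrt L)$. We have $\widetilde y_u-y_u=\sum_lz_l$, where the $z_l$ are independent and centered, $\|z_l\|\le d_l$ for nonrandom $d_l$, and
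\[
\sum_ld_l^2=\sum_{v\preceq u}\frac{4b_v^2}{25N_v^2}\le\epsilon_0^2 .
\]
Let $h=\sqrt{q^2(\cdot,\omega)+\epsilon_0^2}$. We have the identity
\[
h(x+z)-h(x)-\la\nabla h(x),z\ra=\frac{\big[q^2(x+z)-q^2(x)-\la\nabla q^2(x),z\ra\big]-\big[h(x+z)-h(x)\big]^2}{2h(x)} .
\]
Both terms of the numerator lie in $[0,\|z\|^2/2]$. So the left-hand side is at most $\|z\|^2/(4\epsilon_0)$ in absolute value. Adding the $z_l$ one at a time, we get
\[
|\bE\, h(\widetilde y_u)-h(y_u)|\le\epsilon_0/4 .
\]
Changing $z_l$ changes $h(\widetilde y_u)$ by at most $\sqrt2d_l$. By the bounded differences inequality,
\[
\Prob\big\{|h(\widetilde y_u)-\bE\, h(\widetilde y_u)|>\epsilon/4\big\}\le2e^{-\epsilon^2/(16\epsilon_0^2)}=2e^{-25L/16}<\frac1{2m^2}.
\]
Finally $0\le h-q\le\epsilon_0$ and $5\epsilon_0/4\le\epsilon/4$. There are at most $2m^2$ pairs $(u,\omega)$. Hence, with positive probability, $|q(\widetilde y_u,\omega)-q(y_u,\omega)|\le\epsilon/2$ for all of them.

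\smallskip\noindent
{\bf 3$^o$. Case (b).} Consider the product of balls $\{z=(z_v):\|z_v\|\le b_v\}$, with the norm $(\sum_v\|z_v\|^2)^{1/2}$. The function $\sum_vb_v^2\theta(z_v/b_v)$ is strongly convex on it with modulus $1$. It has its minimum $0$ at $z=0$, and it is at most $4\Theta W$. By (T1), the linear forms
\[
f_{u,\omega}(z)=\Big\la\phi(\omega),\sum_{v\preceq u}z_v\Big\ra,\qquad(u,\omega)\in I\times\Omega_0,
\]
have conjugate norm at most $\sqrt L$.

Start at $z=0$. As long as $\pm f_{u,\omega}(z-\Delta)>\epsilon/2$ for some $(u,\omega)$ and some sign, make a mirror descent step with gradient $\pm f_{u,\omega}$ and step size $\epsilon/(2L)$. By the three-point identity, each step decreases the Bregman divergence to $\Delta$ by at least
\[
\frac\epsilon{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.
\]
The process therefore stops after at most $32\Theta LW/\epsilon^2$ steps. By (\ref{lipb}), the path whose increments are the final $z$ is a good approximation. This path is determined by the list of triples $(u,\omega,\pm)$ used. There are at most $(4m^2+1)^{32\Theta LW/\epsilon^2}$ such lists, which proves the lemma.\qed

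\begin{lemma}\label{lem:paths}
Fix $W>0$. With probability at least $1-e^{-t}/L$, all $y\in\cY(W)$ and $j\in I$ satisfy
\[
S_j(y)\lesssim\cG(y)+\nu\Lambda W,\qquad\cG(y)\lesssim S_0(y)+\nu\Lambda W .
\]
\end{lemma}
\paragraph{Proof.}
{\bf 1$^o$.} Let $\epsilon_l=2^{-l}\sqrt{LW}$, $l=1,\dots,L$. For $0\le q\le\sqrt{LW}$,
\begin{equation}\label{levels}
q^2\le\epsilon_L^2+4\sum_l\epsilon_l^2\,\mathbf 1\{q>\epsilon_l\},\qquad
\sum_l\epsilon_l^2\,\mathbf 1\{q>\epsilon_l/2\}\le6q^2 .
\end{equation}
If $|f-q|\le\epsilon_l/4$, then
\begin{equation}\label{sandwich}
\mathbf 1\{q>\epsilon_l\}\le\mathbf 1\{f>3\epsilon_l/4\}\le\mathbf 1\{q>\epsilon_l/2\}.
\end{equation}
Given $\Omega_0$, let $\mathcal F_l$ be the family of Lemma \ref{lem:cover} for the accuracy $\epsilon_l/4$, and let $\tau_l=\ln|\mathcal F_l|+t+\ln(4mL^2)$. Then
\begin{equation}\label{tau}
m\epsilon_L^2+\sum_l\epsilon_l^2\tau_l\lesssim\oT L^3W+(t+L)LW\lesssim\Lambda W .
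\end{equation}
For $l\le L$, $f\in\mathcal F_l$ and $j\in I$, define the count
\[
T=\sum_{u=0}^{m-1-j}\mathbf 1\{f(u,\omega_{u+j+1})>3\epsilon_l/4\}.
\]

\smallskip\noindent
{\bf 2$^o$. Model (S1).} Draw an independent copy $\omega'_1,\dots,\omega'_m$ of the sample, and define $S'_j$ and $T'$ from it. Condition on the unordered pairs $\{\omega_i,\omega_i'\}$, and let $\Omega_0$ be their union. Then $T+T'$ is fixed, and $T-T'$ is a sum of at most $T+T'$ independent random signs. By Hoeffding's inequality, with probability at least $1-2e^{-\tau_l}$,
\[
|T-T'|\le\sqrt{2\tau_l(T+T')}\le\tfrac12(T+T')+\tau_l .
\]
This implies
\begin{equation}\label{counts}
T\le3T'+20\tau_l,\qquad T'\le3T+20\tau_l .
\end{equation}
By the choice of $\tau_l$, (\ref{counts}) holds for all $l,f,j$ outside an event of probability at most $e^{-t}/(2L)$. Multiply (\ref{counts}) by $\epsilon_l^2$, sum over $l$, and use (\ref{levels})--(\ref{tau}). Outside that event we get
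\begin{equation}\label{ghost}
S_j(y)\lesssim S_j'(y)+\nu\Lambda W,\qquad S'_j(y)\lesssim S_j(y)+\nu\Lambda W\qquad\forall y\in\cY(W),\ j\in I .
\end{equation}

For fixed $y$ and $j$, Markov's inequality gives $S'_j(y)\le2\cG(y)$ with probability at least $1/2$. The variable $S_0'(y)$ has mean $\cG(y)$ and variance at most $\nu LW\cG(y)$. By Chebyshev's inequality, with probability at least $1/2$,
\[
S'_0(y)\ge\cG(y)-\sqrt{2\nu LW\cG(y)}\ge\tfrac12\cG(y)-\nu LW .
\]
Suppose that the first sample violates one of the inequalities of the lemma, taken with a large enough constant. Fix a pair $(y,j)$ witnessing this; by continuity it can be chosen measurably from a countable set. Then (\ref{ghost}) fails with conditional probability at least $1/2$. Such samples therefore have probability at most $e^{-t}/L$.

\smallskip\noindent
{\bf 3$^o$. Model (S2).} Let $\Omega_0$ be the given list, and put $T'=\bE\, T$. We use \cite[Proposition 1.1]{Chatterjee}: if $T=\sum_ih_{i,\pi(i)}$, with $h_{ij}\in[0,1]$ and $\pi$ a uniformly random permutation, then
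\[
\Prob\{|T-\bE\, T|\ge x\}\le2\exp\{-x^2/(4\bE\, T+2x)\}.
\]
With $x=T'/2+10\tau_l$, this gives (\ref{counts}) with probability at least $1-2e^{-\tau_l}$. The inequalities (\ref{levels}) and (\ref{sandwich}) can be averaged over $\omega\sim P$. So (\ref{ghost}) follows as before, now with $S_j'(y)=\sum_{u=0}^{m-1-j}[g(y_u)-g_*]$. Since $S'_j(y)\le\cG(y)=S'_0(y)$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{th:main}}
We first analyze one stage, for general $\beta$ and $\lambda$.

\begin{lemma}\label{lem:stage}
Let $m\ge8\delta$, let $\gamma$ be as in Proposition \ref{pr:pass}, and let $\kappa=c_0\beta\lambda R/(4\delta\rho s)$. On the event of that proposition, for every $\bar x\in X$ with $\|\bar x-x_*\|\le R$, the average $\widehat x$ of $J$ consecutive passes started at $\bar x$ satisfies
\begin{equation}\label{stage}
\frac{\|\widehat x-x_*\|}R\le\frac38+C\Big[\frac{\delta^2\rho s\Theta}{\beta\lambda\gamma Jm}+\frac{\delta^2\rho s\varsigma}{\beta\lambda R}+\frac{\delta^3\rho\nu s\Lambda}{m}+\frac{\delta^3\rho s\gamma L^2\os^2}{\beta\lambda^2R^2}\Big].
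\end{equation}
\end{lemma}
\paragraph{Proof.}
The bound (\ref{pass}) holds for each of the $J$ passes, because it is uniform in the starting point. Average these bounds. The divergences telescope to at most $V(\bar x,x_*)\le\Theta R^2$. Replacing $\|x_i\|$ by $\|x_{i-1}\|$ throughout costs at most $\kappa R/m$. By convexity,
\[
c_0\beta\lambda[g(\widehat x)-g_*]+\kappa(\|\widehat x\|-\|x_*\|)\le\upsilon,
\]
where
\[
\upsilon=\frac{\Theta R^2}{\gamma Jm}+\frac{\kappa R}m+2(\varsigma+\alpha\kappa)R+\frac C\alpha\Big[\frac{\beta\lambda\nu\Lambda R^2}m+\frac{\gamma L^2\os^2}\lambda\Big].
\]
Equivalently, $F_{\kappa'}(\widehat x)-F_{\kappa'}(x_*)\le\upsilon\kappa'/\kappa$ for $\kappa'=\kappa/(2c_0\beta\lambda)=R/(8\delta\rho s)$. By [RSC],
\[
\|\widehat x-x_*\|\le R/8+\delta\upsilon/\kappa .
\]
Take $\alpha=1/(16\delta)$. The terms $\kappa R/m$ and $2\alpha\kappa R$ of $\upsilon$ then contribute at most $R/8$ each. The other four terms give the bracket in (\ref{stage}).\qed

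\paragraph{Proof of the theorem.}
Let $\beta=\lambda=1$. Intersect the events of Proposition \ref{pr:pass} for the nonrandom radii $R_0,\dots,R_{k-1}$. The intersection has probability at least $1-3ke^{-t}$. The step sizes of Algorithm 1 are admissible if $c\le c_1$, and the hypothesis on $m$ implies $m\ge8\delta$.

Suppose that $\|\widehat x^{j-1}-x_*\|\le R_{j-1}$, and apply Lemma \ref{lem:stage} with $\bar x=\widehat x^{j-1}$ and $R=R_{j-1}$. The four terms of the bracket are controlled, in this order, by the choice of $J_j$, the condition $R_{j-1}\ge r_*$, the hypothesis on $m$, and the choice of $\gamma_j$. With suitable constants, each of them contributes at most $1/32$ to (\ref{stage}). Thus $\|\widehat x^j-x_*\|\le R_j$, and the first claim follows by induction. The bound (\ref{final}) follows from $R_{\overline K}<r_*$.

It remains to count the passes. Since $\Theta(\oT+t)\le\oT(\Theta+t)$,
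\[
J_j\le\Big\lceil\frac{m_0}m\Big\rceil+\frac{C\delta^5\rho^2s^2\Theta L^2\os^2}{mR_{j-1}^2}
\le\Big\lceil\frac{m_0}m\Big\rceil+C\delta\oT L^2\,\frac{r_*^2}{R_{j-1}^2}.
\]
The ratios $r_*^2/R_{j-1}^2$ are at most $1$ and grow by a factor $4$ from one stage to the next. Their sum is therefore at most $4/3$.\qed

\subsection{Proof of Proposition \ref{pr:large}}
Let $\beta=4c_1/(\Lambda L)$ and $\lambda=\beta\ul/\ol$, so that $\beta\lambda=1/B$. By (\ref{quad}),
\[
\ell(x_*+\lambda z,\omega)\le(\ol/\ul)\lambda^2\ell(x_*+z,\omega)=\beta\lambda\,\ell(x_*+z,\omega),
\]
which is (\ref{hom}). The step size $\gamma=(4\nu)^{-1}$ satisfies $\beta\gamma\nu\Lambda L=c_1$. So Lemma \ref{lem:stage} applies with $\delta=J=1$.

We have $1/\lambda\le B$, $\Lambda\le B$ and $\varsigma\le\os/\sqrt m\lesssim\os/\sqrt{\rho\nu s}$. At stage $j\le k$, the bracket in (\ref{stage}) is thus at most an absolute constant times
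\[
\frac{B\rho\nu s\Theta}m+\frac{B\os}{R_{j-1}}\sqrt{\frac{\rho s}\nu}+\frac{B^2L^2\os^2\rho s}{\nu R_{j-1}^2}.
\]
The hypotheses make this as small as required, and the induction in the proof of Theorem \ref{th:main} applies.\qed

\end{document}
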